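# Sharp penalties against overselection in clusterwise functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clusterwise functional linear regression fits $K$ regressions, assigns each subject to the one with the smallest residual, and chooses $K$ by penalizing the logarithm of the minimal loss. We determine how large the penalty must be to prevent overestimation of the number of groups in large samples. The loss is $|x|^p$ with $1\le p\le2$. The errors have arbitrary unimodal densities, the group proportions are arbitrary, and the predictor is nondegenerate and independent of labels and errors. If the groups share one slope function, the smallest such penalty is exactly $p(K-1)\log3$. Without this restriction it is exactly $p\log\{1\cdot3\cdots(2K-1)\}$. For Gaussian predictors it is $pK\log(\log K/\log\log K)+O(K)$. No penalty linear in $K$ works for all numbers of groups, even with a Gaussian predictor and normal errors of group-specific variances. In this setting, the vanishing penalty of Li et al. (2021) asymptotically selects the largest $K$ in any fixed search range.

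*Keywords:* Information criterion; Quantization; Subgroup analysis; Unimodality

## 1. Introduction

Functional linear regression relates a scalar response to a random curve. When subjects come from unobserved subgroups, each subgroup may follow its own regression, and the analyst must decide how many subgroups there are. Li et al. (2021) studied this question in the model

$$
Y=\mu_k+\int_0^1X(t)\beta_k(t)\,dt+\epsilon_k\quad\text{if }Z=k,\qquad k=1,\dots,K_0,\tag{1}
$$

where the label $Z$ and the number $K_0$ are unknown. Their method combines M-estimation with nearest-residual assignment. It needs no parametric error model, and its only shape restriction on the errors is unimodality. Their Theorem 1 asserts that $K_0$ is selected consistently when a penalty tending to zero is added to the logarithm of the minimal loss.

The fitting method goes back to Späth (1979), and Rao et al. (2007) proposed a related selection criterion for scalar covariates. Vanishing penalties are also used in grouped panel models, where each subject supplies a growing number of responses (Bonhomme and Manresa, 2015; Cytrynbaum, 2020). With one response per subject, however, extra groups reduce the loss by subdividing the errors. This effect is classical for $K$-means (Graf and Luschgy, 2000). Marriott (1971) and Krzanowski and Lai (1988) offset it by multiplying the loss by a power of $K$. Hartigan (1978) studied the loss ratio as a test for clusters. Tibshirani et al. (2001) proved that, among log-concave distributions on the line, the uniform has the largest relative fall in squared loss.

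These calibrations refer to one homogeneous population without covariates. To calibrate a penalty for (1), we need to know how far the loss can still fall after all $K_0$ groups have been fitted. This paper answers that question for the losses $|x|^p$, $1\le p\le2$, which include least squares and least absolute deviation.

Call a penalty *safe* on a class of models if the limiting criterion never prefers more than $K_0$ groups. Under the independence, unimodality and nondegeneracy assumptions of Section 3, we obtain the following.

| Class of models | Smallest safe penalty, up to an additive constant |
|---|---|
| Common slope function | $p(K-1)\log 3$ |
| Gaussian predictor | $pK\log(\log K/\log\log K)+O(K)$ |
| All models | $p\log\{1\cdot3\cdots(2K-1)\}$ |

To our knowledge, all three results are new. The first extends least favourable calibration from one log-concave population to any number of unimodal groups. The second and third show that regression requires a superlinear penalty, whose order depends on the distribution of the predictor. We also prove that the sample criterion, computed from estimated principal components, converges to the limiting one. Thus the table shows how far the selection theorem of Li et al. (2021) can be repaired by changing its penalty. Our thresholds concern overestimation of $K_0$ and differ from the minimal penalties for estimation risk surveyed by Arlot (2019).

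Section 2 defines the criterion, Section 3 states the results, and Section 4 gives the extremal examples. Section 5 discusses their scope. All proofs are in the Appendix.

## 2. Estimation

Fix $p\in[1,2]$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]$, and $\|U\|_s=(E|U|^s)^{1/s}$ for a random variable $U$. A *line* is an affine function $h(X)=\mu+\langle\beta,X\rangle$. For a finite set $H$ of lines, put $d(Y,H)=\min_{h\in H}|Y-h(X)|$. We use the same notation for the distance to a finite set of numbers.

We have $n$ independent subjects from (1), with responses $Y_i$ and reconstructed curves $\hat X_i$. Let $\hat{\mathcal S}$ be the span of the first $m_n$ eigenfunctions of the sample covariance of the $\hat X_i$. Minimizing the objective of Li et al. (2021) over both partitions and coefficients gives

$$
\hat W_K=\min_{\mu_k\in\mathbb R,\ \beta_k\in\hat{\mathcal S}}\ \frac1n\sum_{i=1}^n\min_{k\le K}|Y_i-\mu_k-\langle\beta_k,\hat X_i\rangle|^p .
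$$

The selected number $\hat K$ minimizes

$$
\log\hat W_K+\operatorname{pen}(K),\qquad 1\le K\le\bar K,\tag{2}
$$

where $\bar K\ge K_0$ is fixed but arbitrary. Some bound is needed because $\hat W_n=0$. Li et al. use the penalty $q(K)A_n(m_n+1)/n$, with $A_nm_n/n\to0$ and the suggested choice $q(K)=K$.

The population loss, and the quantization error of a real random variable $U$, are

$$
W_K=\inf_{|H|\le K}E\,d(Y,H)^p,\qquad Q_K(U)=\inf_{A\subset\mathbb R,\,|A|\le K}E\,d(U,A)^p .
$$

A function $\operatorname{pen}:\mathbb N\to\mathbb R$ is **safe** on a class if, for every model in the class and every $K>K_0$, some $j\le K_0$ satisfies

$$
\operatorname{pen}(K)-\operatorname{pen}(j)\ge\log(W_j/W_K).\tag{3}
$$

By iteration, it is enough that every $K>K_0$ has some $j<K$ satisfying (3).

## 3. Theoretical results

**Assumption 1.** The predictor is independent of the label and the error, and $\pi_k=P(Z=k)>0$. Given $Z=k$, the error $\epsilon_k$ has a unimodal density and a finite $p$th moment, and $a=0$ minimizes $E|\epsilon_k-a|^p$. The $K_0$ regression lines are distinct as random variables.

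**Assumption 2.** We have $EX=0$ and $E\|X\|^2<\infty$, and the covariance operator has eigenvalues $\lambda_1>\lambda_2>\dots>0$. Over all lines with $\|h\|_2=1$, we have $\sup Eh^4<\infty$, and $\sup P(|h|\le\delta)\to0$ as $\delta\to0$.

**Assumption 3.** We have $n^{-1}\sum_i\|\hat X_i-X_i\|^2=O_p(n^{-1})$, $m_n\to\infty$ and $n\lambda_{m_n}^2\to\infty$.

Recentring an error only changes an intercept, and we do so freely below. The last sentence of Assumption 2 holds for every Gaussian predictor. Assumption 3 describes the dense regime of Li et al. Their smoother has mean integrated squared error $o(n^{-1})$, and their choices $\lambda_m\asymp m^{-a}$, $m_n\asymp n^{1/(a+2b)}$ and $b>a/2+1$ give $n\lambda_{m_n}^2\to\infty$.

**Proposition 1.** *Under Assumptions 1–3, $\hat W_K\to W_K$ in probability for each $K$, and $W_1>W_2>\dots>0$.*

This gives safety its statistical meaning. If a penalty is not safe, then $P(\hat K>K_0)\to1$ for some model and all sufficiently large $\bar K$. If it is safe, then adding $\varepsilon K$, for any $\varepsilon>0$, gives $P(\hat K\le K_0)\to1$ for every model in the class and every $\bar K$.

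Proposition 1 also shows that a penalty tending to zero gives $P(\hat K=\bar K)\to1$. The conclusion of Theorem 1 of Li et al. therefore fails in every model considered here, as soon as $\bar K>K_0$. Their Assumption 2, read literally, is incompatible with $\lambda_m\to0$, because it bounds an excess loss below in terms of $\|\beta\|$. With $\operatorname{Var}\langle\beta,X\rangle$ in place of $\|\beta\|^2$, it holds automatically for least squares.

Let $\mathcal M$ be the class of all models satisfying Assumptions 1 and 2, with any $K_0$. Let $\mathcal M_C$ be the subclass with $\beta_1=\dots=\beta_{K_0}$, and $\mathcal M_G$ the subclass with Gaussian $X$. The fitted slopes are unrestricted in every case.

**Theorem 1.** *In $\mathcal M_C$, we have $W_K\le3^pW_{K+1}$ for all $K\ge K_0$. A penalty is safe on $\mathcal M_C$ if and only if*

$$
\operatorname{pen}(K+1)-\operatorname{pen}(K)\ge p\log3\quad\text{for all }K\ge1 .
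$$

Theorem 1 includes ordinary $K$-means on the line. If adding one centre to $K$ lowers the population squared loss by a factor greater than nine, the density is not a mixture of $K$ unimodal densities. Nine is the best constant for every $K$.

**Theorem 2.** *(a) In $\mathcal M$, we have $W_K\le(2K+1)^pW_{K+1}$ for all $K\ge K_0$. A penalty is safe on $\mathcal M$ if and only if*

$$
\operatorname{pen}(K+1)-\operatorname{pen}(K)\ge p\log(2K+1)\quad\text{for all }K\ge1 .
$$

*This remains necessary if the groups must have equal proportions and a common error distribution.*

*(b) Fix an error $\epsilon$ as in Assumption 1. A penalty is safe on the models in $\mathcal M$ whose errors all have the distribution of $\epsilon$ if and only if*

$$
\operatorname{pen}(K+1)-\operatorname{pen}(K)\ge\log\{Q_1(\epsilon)/Q_{K+1}(\epsilon)\}\quad\text{for all }K\ge1 .
$$

If $\epsilon$ has a density and a finite moment of order greater than $p$, then $K^pQ_K(\epsilon)$ has a finite positive limit (Graf and Luschgy, 2000, Theorem 6.2). The smallest penalty in (b) is then $pK\log K+O(K)$, as in (a). Knowing that all errors are standard normal does not change the leading term.

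Knowing that the predictor is Gaussian does change it. Put $L_K=\log(K+16)/\log\log(K+16)$.

**Theorem 3.** *(a) The penalty $pK\log(100L_K)$ is safe on $\mathcal M_G$.*

*(b) Every penalty that is safe on $\mathcal M_G$ satisfies $\operatorname{pen}(K)\ge pK\log L_K-CK$ for all large $K$, where $C$ depends only on $p$.*

*(c) Every penalty that is safe on the models in $\mathcal M_G$ with normal errors, of group-specific variances, satisfies $\operatorname{pen}(K)\ge\{p-o(1)\}K\log\log K$.*

Consequently no positive sequence $A_n$ rescues the choice $q(K)=K$ for all $\bar K$. Along a subsequence, $A_n(m_n+1)/n$ has a limit in $[0,\infty]$. A finite limit is unsafe by (c), and an infinite limit gives $P(\hat K=1)\to1$.

Safe penalties do recover groups that are sufficiently well separated.

**Corollary 1.** *Take a penalty that is safe on $\mathcal M$, $\mathcal M_C$ or $\mathcal M_G$, and add $\varepsilon K$ with $\varepsilon>0$. Fix a model in that class and multiply its errors by $\sigma$. Under Assumption 3, $P(\hat K=K_0)\to1$ for every sufficiently small fixed $\sigma>0$.*

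## 4. Extremal examples

We describe each example with a predictor $\xi\in\mathbb R^D$ that is a finite mixture of possibly singular Gaussian vectors. Some errors are zero. Others have the distribution of $\epsilon_\omega$, which equals $0$ with probability $1-\omega$ and is uniform on $[0,1]$ otherwise.

To convert such an example into a functional model, fix a small $\tau>0$. Replace zero errors by $N(0,\tau^2)$ errors, and spread the atom of $\epsilon_\omega$ uniformly over $[0,\tau]$. Replace $\xi$ by $\xi+\tau g$, with independent $g\sim N(0,I)$, and let $\tilde\xi$ be an affine transform of it with mean zero and identity covariance. With $\varphi_m(t)=\sqrt2\cos(m\pi t)$ and independent standard normal $z_m$, set

$$
X=\sum_{m\le D}m^{-4}\tilde\xi_m\varphi_m+\sum_{m>D}m^{-4}z_m\varphi_m .
$$

The curves are twice continuously differentiable and have moments of all orders. The eigenvalues are $m^{-8}$, and every slope has a finite expansion.

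**Example 1.** There are $K$ equally likely groups and all slopes are zero. The response is $k$ in group $k<K$ and $K+\epsilon_\omega$ in group $K$.

**Example 2.** Let $\xi=(u,v_0,\dots,v_K)$. The $K$ true lines are $\ell_k=(k-1)u$. For $0\le j\le K$, let $\nu_j$ be the distribution under which $u$ and $v_j$ are independent standard normal and

$$
(v_i)_{i\ne j}=(0,u,2u,\dots,(K-1)u).
$$

Draw $\xi$ from each $\nu_j$ with probability $\eta/(K+1)$. Otherwise set $u=0$ and $v_j=2j/(2K+1)$ for all $j$. The groups are equally likely and have error $\epsilon_\omega$.

The rare observations force a good $K$-line fit to use the true lines. The $K+1$ lines $v_0,\dots,v_K$ fit those observations at least as well, and elsewhere they form a grid across the error distribution.

**Example 3.** Keep the lines $\ell_k$ and use the error $\epsilon$ of Theorem 2(b). Let $\pi_k=\eta$ for $k\ge2$. With probability $\eta/(K+1)$ for each $j$, let $\xi$ be $M$ times a draw from $\nu_j$. Otherwise let $u\sim N(0,M_0^2)$ and $v_0=\dots=v_K=0$.

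**Example 4.** The predictor is a scalar $x\sim N(0,1)$. Take a large integer $r$, and put $R=r^{r+3}$ and $\rho=2^{1/r}$. Define four centres and four widths by

$$
(x_0,x_1,x_2,x_3)=(0,\rho^{-1},1,\rho),\qquad w_0=R^{-10},\qquad w_1=w_2=w_3=w_0r^{-p}.
$$

Let $\mathcal T$ contain the multiples $t$ of $R^{-36}$ in $[-2R,2R]$ that satisfy $|t-x_i|\ge w_i$ for all $i$. Given $N\ge R^{38}$, add points beyond $2R$ until $|\mathcal T|=N$. There are $K=N+r+2$ groups, with proportions proportional to the following weights.

- There are $r+1$ *exact* groups, each of weight $R^{5p}$, with $Y=\ell_k(x)$. Here $\ell_0=0$ and $\ell_k(x)=\rho^kx$ for $1\le k\le r$.
- One *noisy* group has weight $1$ and $Y=\ell_*(x)+\zeta$, where $\ell_*(x)=-R^3x$.
- There are $N$ *masking* groups, each of a large weight $\Gamma$, with $Y=R^{17}(x-t)$ for $t\in\mathcal T$.

For Theorem 3(b), $\zeta$ is uniform on $[1,2]$ and we put $s=1$. For Theorem 3(c), $\zeta\sim N(3/2,s^2)$ with $s=(16\log r)^{-1/2}$.

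The masking lines are so steep and dense that they fit almost every observation outside four small windows. They therefore make a Gaussian design behave like a four-point design, on which the mechanism of Example 2 operates with about $r$ lines. Since $N$ need only be $\exp\{O(r\log r)\}$, we can take $r$ of order $\log K/\log\log K$.

## 5. Discussion

Protection against overselection is expensive. On any of the three classes, a safe penalty can select $K_0$ in the limit only if $W_{K_0}/W_1\le3^{-p(K_0-1)}$. The loss inequalities can also be used directly, without accumulating a penalty. For example, in $\mathcal M$ the single inequality $W_{K-1}>(2K-1)^pW_K$ implies $K_0\ge K$.

Theorems 1 and 2 are exact for every $K$. Theorem 3 is a statement about growth, and its lower bounds use very many groups of very unequal sizes. We have not determined the smallest safe penalty for Gaussian predictors with equal proportions, and we have not treated Huber's loss or asymmetric check losses. All results concern the global minimum in (2), as does the theory of Li et al. (2021). A local search may return a different value.

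## Appendix A. Proofs

We often use the following consequence of Minkowski's inequality: moving the response and a bounded number of lines by $o(1)$ in $L^p$ changes $\|d(Y,H)\|_p$ by $o(1)$.

### A.1. Preliminary lemmas

**Lemma 1.** *Let $U$ have a density, and let $A,B\subset\mathbb R$ be finite and nonempty. Suppose that each component interval of $\mathbb R\setminus B$ either contains no point of $A$, or contains at most $r$ points of $A$ and carries a monotone density. Then $\|d(U,B)\|_p\le(2r+1)\|d(U,A)\|_p$.*

*Proof.* It suffices to show, for each component $I=(b,b')$ and each $t>0$, that

$$
P\{U\in I,\ d(U,A\cup B)\le t\}\le P\{U\in I,\ d(U,B)\le(2r+1)t\}.
$$

This is clear if $I\cap A=\emptyset$. Otherwise assume by symmetry that the density is nonincreasing on $I$. If $b=-\infty$, it vanishes there. If $b$ is finite, the points of $I$ within $t$ of $b'$ belong to both events. The remaining points of the left event have total length at most $(2r+1)t$. By monotonicity, moving this length to the left end of $I$ cannot decrease its probability, and it then lies in the right event. ∎

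The next lemma adapts the harmonic-sum bound for minima of Gordon et al. (2006) to allow a unimodal error.

**Lemma 2.** *Let $G_1,\dots,G_K$ be normal or constant random variables. Let $\epsilon$ be independent of them, and either zero or with a unimodal density of mode $0$. Put $e=\|\min_j|\epsilon-G_j|\|_p$. Then, with $1/0=\infty$,*

$$
\sum_j\|G_j\|_2^{-1}\ge(64e)^{-1},\qquad\text{and hence}\qquad\min_j\|G_j\|_2\le64Ke .
$$

*Proof.* Let $G\sim N(m,\sigma^2)$ and $\Delta=\|G\|_2>0$. We claim that

$$
P(|\epsilon-G|\le t)\le16t/\Delta.\tag{4}
$$

If $\sigma\ge\Delta/2$, use the bound on the normal density. Otherwise $|m|>3\Delta/4$, and we may assume $t\le\Delta/4$. The event then forces $|\epsilon|\ge\Delta/4$ or $|G-m|\ge\Delta/4$. A unimodal density with mode $0$ is at most $1/|y|$ at $y$. Conditioning on the other variable bounds the probability of each case by $8t/\Delta$, which proves (4).

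Now take $t=(32\sum_j\|G_j\|_2^{-1})^{-1}$. By (4), the minimum exceeds $t$ with probability at least $1/2$. Hence $e\ge t/2$. ∎

**Lemma 3.** *The converted models of Section 4 satisfy Assumptions 1 and 2. As $\tau\to0$, each of their losses $W_j$ tends to that of the original example.*

*Proof.* The converted errors have unimodal densities. The predictor is a finite mixture of Gaussian processes, and $\tilde\xi$ is nonsingular in each component. Thus, uniformly over lines, the second moment of $h$ in each component is comparable to $\|h\|_2^2$. Gaussian moment bounds and (4) give Assumption 2.

Conversion moves the response by $o(1)$ in $L^p$. Given $g$ and the $z_m$, every line in $X$ is an affine function of $\xi$, which bounds the lower limit of $W_j$. Conversely, every affine function of $\xi+\tau g$ is a line in $X$, which bounds the upper limit. ∎

All losses in Examples 1–4 are positive. By Lemma 3, a penalty that is safe on the relevant class therefore satisfies (3) in these examples too.

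### A.2. Proofs of Proposition 1 and Corollary 1

*Upper limit.* Let $\Sigma$ and $\hat\Sigma$ be the true and sample covariance operators. Assumption 2 implies $E\|X\|^4<\infty$, so Assumption 3 gives $\|\hat\Sigma-\Sigma\|_{\rm op}=O_p(n^{-1/2})$. Each fixed eigenfunction is therefore estimated consistently up to sign. Approximate nearly optimal slopes by finite eigenfunction expansions and substitute the estimated eigenfunctions. The law of large numbers gives $\hat W_K\le W_K+o_p(1)$.

*Lower limit.* By Weyl's inequality, with probability tending to one,

$$
\langle\beta,\Sigma\beta\rangle\ge\lambda_{m_n}\|\beta\|^2/2\quad\text{for all }\beta\in\hat{\mathcal S}.
$$

For fixed $V$ and large $n$, every line with slope in $\hat{\mathcal S}$ and $\|h\|_2\le V$ thus lies in $\mathcal B_n=\{|\mu|+\|\beta\|\le n^{1/4}\}$. For bounded Lipschitz $\psi$,

$$
\sup_{h_j\in\mathcal B_n}\Big|\frac1n\sum_i\psi\{Y_i,h_1(\hat X_i),\dots,h_K(\hat X_i)\}-E\psi\{Y,h_1(X),\dots,h_K(X)\}\Big|=O_p(n^{-1/4}).\tag{5}
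$$

Indeed, replacing $\hat X_i$ by $X_i$ costs $O_p(n^{-1/4})$. After symmetrization, the contraction inequality of Maurer (2016) bounds the Rademacher average by $\sqrt2K\operatorname{Lip}(\psi)$ times that of $\mathcal B_n$. The latter is $O(n^{-1/4})$.

Fix $T$ and put $W_K^T=\inf_{|H|\le K}E\min\{d(Y,H),T\}^p$. If a fitted line has $\|h\|_2>V$, then $|Y_i-h(\hat X_i)|\le T$ forces

$$
|Y_i|>\sqrt V\quad\text{or}\quad|h(\hat X_i)|/\|h\|_2\le(T+\sqrt V)/V .
$$

Apply (5) to $h/\|h\|_2$ with a Lipschitz majorant of the indicator. By Assumption 2, the fraction of such $i$ is at most $\kappa(V)+o_p(1)$, where $\kappa(V)\to0$ as $V\to\infty$. Discarding all such lines raises the truncated sample loss by at most $KT^p\kappa(V)+o_p(1)$. Applying (5) to the remaining lines and letting $V\to\infty$ gives $\hat W_K\ge W_K^T-o_p(1)$.

It remains to show that $W_K^T\to W_K$. Let $t^p=2(W_K+1)$ and $T\ge t$. If $H$ has truncated loss at most $W_K+1$, then Markov's inequality gives $P(|Y-h|\le t)\ge1/(2K)$ for some $h\in H$. Assumption 2 then bounds $\|h\|_2$ and $\|h\|_4$ independently of $T$ and $H$. Since $d(Y,H)\le|Y|+|h|$, the variables $d(Y,H)^p$ are uniformly integrable, and the claim follows.

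*Strict decrease.* Choose $\delta>0$ such that $P\{d(\epsilon_1,A)>2\delta\}\ge1/2$ whenever $|A|\le K$. This gives $W_K>0$. Let $\epsilon'$ be an independent copy of $\epsilon_1$. Choose $c>0$ such that $P(|\epsilon'-\epsilon_1|\le\delta\mid\epsilon_1)\ge c$ with probability at least $3/4$. Adding the random line $\mu_1+\epsilon'+\langle\beta_1,X\rangle$ to any $K$ lines lowers the loss by at least $\pi_1\delta^pc/4$ on average. Hence $W_{K+1}<W_K$. ∎

For Corollary 1, let $\Delta$ be the smallest $L^2(P)$ distance between true lines. Given fewer than $K_0$ lines, some true line is at distance at least $\Delta/2$ from all of them. Assumption 2 and a union bound keep $W_j$, $j<K_0$, away from zero as $\sigma\to0$, whereas $W_{K_0}=O(\sigma^p)$. This excludes underselection for small $\sigma$, and safety excludes overselection. ∎

### A.3. Proof of Theorem 1

Conditioning on $X$ shows that $W_K=Q_K(U)$, where $U=\mu_Z+\epsilon_Z$. Choose one mode of $U$ in each group. Let $K\ge K_0$, and let $A$ have $K+1$ points. After an arbitrarily small shift, none of them is a chosen mode.

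The set $A$ cuts the real line into $K+2$ open intervals. Let $n_l$ count the chosen modes in the $l$th interval, so that $\sum_l(n_l-1)\le-2$. There exist $l<l'$ with

$$
n_l=n_{l'}=0,\qquad n_i=1\quad(l<i<l').
$$

Otherwise an interval with at least two modes would separate any two successive empty intervals, and the sum would be at least $-1$.

Delete the $l'-l$ points of $A$ between these two empty intervals, and insert the $l'-l-1$ modes lying there. The resulting set $B$ has $K$ points. Any component of $\mathbb R\setminus B$ that meets $A$ contains exactly one point of $A$ and no chosen mode. Lemma 1 with $r=1$ applies in every group, so $W_K\le3^pW_{K+1}$. This proves sufficiency.

For necessity, let $\omega\to0$ in Example 1. The points $1,\dots,K,K+2/3$ give $W_{K+1}\le3^{-p}\omega/\{K(p+1)\}$. Any $K$ points with loss $O(\omega)$ must converge to $1,\dots,K$, so $W_K\ge\{1-o(1)\}\omega/\{K(p+1)\}$. For $j<K$, the loss $W_j$ stays away from zero. Thus (3), applied to $K+1$, must hold with $j=K$, and the increment is at least $p\log3$. ∎

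### A.4. Proof of Theorem 2

*Sufficiency.* For $K\ge K_0$, using the true lines and conditioning on $X$ give, respectively,

$$
W_K\le\sum_k\pi_kQ_1(\epsilon_k),\qquad W_{K+1}\ge\sum_k\pi_kQ_{K+1}(\epsilon_k).
$$

This settles (b). For (a), let $|A|=K+1$, and let $b$ be the point of $[\min A,\max A]$ nearest to a mode of $\epsilon_k$. Lemma 1 applies with $B=\{b\}$ and $r=K$. Hence $Q_1(\epsilon_k)\le(2K+1)^pQ_{K+1}(\epsilon_k)$.

*Rigidity.* Consider a sequence of sets $H$ with $|H|\le K$ such that $E_{\nu_j}d(\ell_k,H)^p\to0$ for all $j$ and $k$. We claim that eventually $|H|=K$, and that the coefficient vectors converge to those of $\ell_1,\dots,\ell_K$ after relabelling.

Fix $j$. By Lemma 2, each $\ell_k$ is within $o(1)$ of a member of $H$ in $L^2(\nu_j)$. The $\ell_k$ are at least $1$ apart, so $|H|=K$ and every member is used. Since $1,u,v_j$ are orthonormal under $\nu_j$, every member has intercept and $v_j$-coefficient tending to zero. This holds for all $j$, and the claim follows.

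*Necessity in (a).* In Example 2, the lines $v_0,\dots,v_K$ give

$$
W_{K+1}\le\omega\{(2K+1)^{-p}+\eta\}/(p+1).
$$

Let $\omega\to0$. Rigidity applies to any sets of at most $K$ lines with loss $O(\omega)$. It shows that $W_j/\omega\to\infty$ for $j<K$. It also shows that all lines of a nearly optimal $K$-line fit tend to zero at the atom of $\xi$. Hence $W_K\ge\{1-\eta-o(1)\}\omega/(p+1)$. Apply (3) and let $\eta\to0$.

*Necessity in (b).* In Example 3, use the lines $a_j+v_j$, where $\{a_0,\dots,a_K\}$ attains $Q_{K+1}(\epsilon)$. This gives

$$
W_{K+1}\le Q_{K+1}(\epsilon)+C\eta(1+M_0^p),
$$

with $C$ independent of $M$, $M_0$ and $\eta$. Let $M\to\infty$, and consider sets of at most $K$ lines with bounded loss. After dividing residuals by $M$, rigidity shows that there are exactly $K$ lines and that their $u$-coefficients tend to $0,\dots,K-1$. In particular, $W_j\to\infty$ for $j<K$.

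Consider group 1 and the component $u\sim N(0,M_0^2)$. A line with $u$-coefficient at least $1/2$ comes within $T$ of the response with probability at most $2T/M_0$. Therefore

$$
\liminf_{M\to\infty}W_K\ge(1-\eta)\pi_1\Big[\inf_aE\min\{|\epsilon-a|,T\}^p-2KT^{p+1}/M_0\Big].
$$

The infimum tends to $Q_1(\epsilon)$ as $T\to\infty$, by the truncation argument in A.2. Apply (3), and let $\eta\to0$, $M_0\to\infty$ and $T\to\infty$, in that order. ∎

### A.5. Proof of Theorem 3(a)

Write the response in group $k$ as $\ell_k+\epsilon_k$, where $\epsilon_k$ has mode $0$. Let $H$ consist of $K>K_0$ lines, and put

$$
e_k=\|d(\ell_k+\epsilon_k,H)\|_p,\qquad H_k=\{h\in H:\|h-\ell_k\|_2\le128Ke_k\}.
$$

By Lemma 2, $H_k$ is nonempty. If $H_k=\{h\}$, call group $k$ *anchored* and $h$ its *anchor*. The other lines then contribute at most $(128e_k)^{-1}$ to the sum in Lemma 2, so

$$
\|h-\ell_k\|_2\le128e_k.\tag{6}
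$$

Let $f$ be the number of lines that are not anchors. At least $K-f$ groups are anchored, so at most $f-1$ are unanchored. In particular, $f\ge1$. We construct two smaller sets of lines.

*Saving one line.* Let $H'$ consist of the anchors and the lines $\ell_k$ of the unanchored groups. Then $|H'|\le K-1$. Given $X$, apply Lemma 1 with $A=H$, $B=H'\cup\{\ell_k\}$ and $r=f$. For an anchored group, also use (6) to dispense with $\ell_k$. In every group,

$$
\|d(\ell_k+\epsilon_k,H')\|_p\le(2f+129)e_k .
$$

*Saving many lines.* We use the greedy selection from Vitali's covering lemma. Examine the unanchored groups in increasing order of $e_k$, and select $H_k$ if it is disjoint from all sets selected earlier. Keep all anchors, and keep one line from each selected set that contains no anchor. The selected sets are disjoint and have at least two members each, so at least $\lceil f/2\rceil$ lines are discarded.

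For an unanchored group, $H_k$ meets a selected set $H_{k'}$ with $e_{k'}\le e_k$. Thus a retained line lies within $384Ke_k$ of $\ell_k$ in $L^2$. The same is true for anchored groups. Lemma 1 with $B=\{\ell_k\}$ gives $\|\epsilon_k\|_p\le(2K+1)e_k$. The new $L^p$ residual in group $k$ is therefore at most $387Ke_k$.

*Conclusion.* Take a minimizing sequence of sets $H$ along which $i=\lceil f/2\rceil$ is constant. Then $1\le i<K$, and

$$
W_{K-1}\le(4i+129)^pW_K,\qquad W_{K-i}\le(387K)^pW_K .
$$

The sequence $L_K$ is increasing and at least $e$. Hence the stated penalty satisfies

$$
\operatorname{pen}(K)-\operatorname{pen}(j)\ge p(K-j)\log(100L_K)\quad(j<K).
$$

If $4i+129\le100L_K$, then (3) holds with $j=K-1$. Otherwise $i>13L_K$. Since $L_K\log L_K\ge(1-1/e)\log(K+16)$, we obtain

$$
i\log(100L_K)\ge8\log(K+16)\ge\log(387K),
$$

and (3) holds with $j=K-i$. ∎

### A.6. Proof of Theorem 3(b) and (c)

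We use Example 4 with unnormalized weights, which leaves all loss ratios unchanged. Throughout, $r$ is sufficiently large, and the positive constants $c,C$ depend only on $p$. Note that $w_i\ge R^{-12}$. For either choice of $\zeta$, the density is at most $1/s$, and

$$
P(1\le\zeta\le2)\ge3/4,\qquad\|d(\zeta,\{\rho,\dots,\rho^r\})\|_p\le3/r.\tag{7}
$$

In the normal case, the second bound uses $E(|\zeta-3/2|-1/2)_+^2\le e^{-1/(8s^2)}=r^{-2}$.

*Step 1: a fit with $K+1$ lines.* Take the masking lines, $\ell_0$, $\ell_*$, the constants $\rho,\dots,\rho^r$, and the line through $(x_1,1)$ and $(x_3,\rho^{r+1})$. At each $x_i$, these lines take all the values $\ell_0(x_i),\dots,\ell_r(x_i)$. The masking groups have zero loss. For the other groups we consider three cases.

First suppose that $|x-x_i|\le2w_i$ for some $i$. The exact groups have residuals at most $Crw_0$, so their total weighted conditional loss is at most $Cr^{-p}$. The conditional loss of the noisy group is at most $Cr^{-p}$ near $x_0$, by (7), and at most $C$ near the other centres. These windows contribute at most $Cw_0r^{-p}$.

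Next suppose that $x$ is outside these windows and $|x|,|\zeta|\le R$. Then $|Y|\le2R^4$, so the multiple of $R^{-36}$ nearest to $x-Y/R^{17}$ belongs to $\mathcal T$. The corresponding masking line has residual at most $R^{-19}$. The contribution is at most $(r+2)R^{-14p}\le w_0r^{-p}$.

Finally, if $|x|>R$ or $|\zeta|>R$, use $\ell_0$. By the Cauchy–Schwarz inequality, this event contributes at most $R^Ce^{-R^2/5}$. Hence, for every $\Gamma$,

$$
W_{K+1}\le Cw_0r^{-p}.\tag{8}
$$

*Step 2: smaller fits that contain the masking lines.* Add a set $H$ to the masking lines. Let $\Psi(x)$ be the total weighted conditional loss of the exact and noisy groups. Let $x_i'$ minimize $\Psi$ on $|x-x_i|\le w_i/2$. Then

$$
E\Psi(x)\ge cw_0S,\qquad S=\Psi(x_0')+r^{-p}\sum_{i=1}^3\Psi(x_i').
$$

We claim that

$$
S\ge R^p\ \text{ if }|H|\le r+1,\qquad S\ge cs^p\ \text{ if }|H|=r+2.\tag{9}
$$

Suppose that $S<R^p$, so that $\Psi(x_i')<R^{2p}$ for $i=1,2,3$. At each of these points, every $\ell_k$ is within $R^{-3}$ of a fitted line, and $\ell_*$ is within $2R^2$ of one. These fitted lines belong to $H$, because all masking lines have absolute value at least $R^5/2$ at each $x_i'$.

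At the three points, the true values are ordered as $\ell_*<\ell_0<\dots<\ell_r$. The first gap is at least $R^3/2$, and the others are at least $1/(2r)$. Thus $r+2$ distinct lines are needed, which proves the first part of (9).

If $|H|=r+2$, we have a bijection between $H$ and these true lines at each of the three points. We show by induction, from the lowest true line upwards, that the three bijections agree. Write $x_2'=\alpha x_1'+(1-\alpha)x_3'$, where $\alpha\in[1/3,2/3]$. Let $h$ be matched to $\ell$ at $x_2'$, and let $\delta\in\{2R^2,R^{-3}\}$ be the tolerance for $\ell$.

By the induction hypothesis, $h$ is not matched to a lower line at $x_1'$ or $x_3'$. Hence $h-\ell\ge-\delta$ at both points. A match to a higher line would give $h-\ell\ge10\delta$ at one of them. This would imply $(h-\ell)(x_2')\ge8\delta/3$, a contradiction.

So $r+1$ members of $H$ are within $R^{-3}$ of $\ell_0,\dots,\ell_r$ at both $x_2'$ and $x_3'$. By extrapolation, their absolute values at $x_0'$ are at most $CrR^{-3}\le1/4$. The noisy response at $x_0'$ is within $R^{-7}$ of $\zeta$. By (7), with probability at least $3/4$ it is at least $1/2$ from these lines and from the masking lines. It is within $s/8$ of the one remaining line with probability at most $1/4$. Thus $\Psi(x_0')\ge(s/8)^p/2$, which completes (9).

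*Step 3: forcing the masking lines.* Let $\Gamma\to\infty$, and consider fits with at most $K$ lines and bounded loss. By Lemma 2, each masking line is within $o(1)$ in $L^2$ of its own fitted line. Replacing these fitted lines by the masking lines changes the loss of the other groups by $o(1)$. Hence $W_j\to\infty$ for $j<N$, and (9) gives, for large $\Gamma$,

$$
W_j\ge cw_0R^p\quad(N\le j<K),\qquad W_K\ge cw_0s^p .
$$

For large $\Gamma$, inequality (3) applied to $K+1$ must therefore hold with some $j\in[N,K]$. By (8), $W_K/W_{K+1}\ge(crs)^p$, while $W_j/W_{K+1}\ge(cR)^p$ for $j<K$. We may take $c\le1$. Since $R=r^{r+3}$ and $K+1-j\le r+3$, both cases give

$$
\operatorname{pen}(K+1)-\operatorname{pen}(j)\ge(K+1-j)\,p\log(crs).\tag{10}
$$

*Step 4: summation.* For each large $K$, choose the largest $r$ with $r^{38(r+3)}+r+2\le K$, and set $N=K-r-2$. Then $r\asymp L_K$. Put $\gamma(K)=p\log(crs)$ for large $K$ and $\gamma(K)=0$ otherwise, so that $\gamma$ is nondecreasing. Induction on $K$, using (10), gives

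$$
\operatorname{pen}(K)\ge\sum_{i<K}\gamma(i)-O(1).
$$

Since $L_K/L_i\le K/i$, we have $\sum_{i<K}\log L_i\ge K\log L_K-O(K)$. Taking $s=1$ proves (b). Taking $s=(16\log r)^{-1/2}$ gives $\gamma(K)\sim p\log\log K$, which proves (c). ∎
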